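\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,times}
\usepackage[colorlinks,citecolor=cyan]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Lt}{{\mathbf{L}^2}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Av}{\operatorname{Av}}

\title{Convergence of the Manifold Scattering Transform\\ without Eigenvector Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The manifold scattering transform represents a signal through a cascade of diffusion wavelets and nonlinearities. Chew, Hirn, Krishnaswamy, Needell, Perlmutter, Steach, Viswanath, and Wu proved that on a $d$-dimensional manifold it can be recovered from $N$ random samples with error of order $N^{-2/(d+6)}\sqrt{\log N}$, apart from a truncation term and a sampling term. Their proof rests on a quantitative convergence theorem for the eigenvalues and eigenvectors of a graph Laplacian.

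We give a short proof that needs no such theorem. The error between the graph heat semigroup and the sampled heat kernel is, up to a small remainder, squared whenever time is doubled. Any polynomial error bound therefore improves itself to the full rate. The tools are Taylor's theorem, the scalar Bernstein inequality, and textbook facts about the Laplace--Beltrami operator. The resulting estimate allows repeated eigenvalues, and its constants depend neither on the number of eigenvectors nor on the largest scale.
\end{abstract}

\section{Introduction}

A representation computed from a point cloud should reflect the object from which the points were drawn, and not the accidents of the sample. When that object is a manifold, this becomes a precise question. How quickly does a network built from the sample approach the corresponding network on the manifold?

The scattering transform is a natural architecture for which to ask this. It was introduced by Mallat \cite{mallat} as a model of convolutional networks and later adapted to compact manifolds \cite{perlmutter}. Chew et al.\ \cite{chew} extended it to measure spaces and studied its implementation on point clouds. The results they single out as having no earlier counterpart are their convergence theorems. These culminate in Theorems 13 and 14 of \cite{chew}, which together we regard as the main theorem of that paper.

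To describe this theorem, let $f$ be a continuous function on a $d$-dimensional manifold with Laplace--Beltrami eigenvalues $\mu_k$, and set
\begin{equation*}
\delta\coloneqq N^{-2/(d+6)}\sqrt{\log N},\qquad \eta\coloneqq\sqrt{\frac{\log N}{N}}.
\end{equation*}
Suppose that a scattering coefficient of order $m$, with largest scale $2^J$, is computed from $N$ samples using $\kappa+1$ graph eigenvectors. If $\mu_0,\ldots,\mu_{\kappa+1}$ are simple, then with probability $1-\cO(N^{-9})$ the error is at most
\begin{equation}\label{eqn: source}
2^J\Big[\big(\cO(\delta)+\cO(e^{-\mu_{\kappa+1}/2})\big)\|f\|_\Lt+\cO(\sqrt\eta)\|f\|_\infty\Big].
\end{equation}
The constants depend on the manifold, on $m$, and on $\kappa$, except that the constant multiplying the exponential is independent of $\kappa$. Most of the difficulty lies in the eigenpair convergence theorem of Cheng and Wu \cite[Theorem 5.4]{chengwu}, which \cite{chew} quotes and then propagates through the network.

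\subsection{Contributions and Main Results}

We prove \eqref{eqn: source} without using any result from \cite{chew}, from \cite{chengwu}, or from the rest of the literature on graph Laplacians. In fact, Theorem \ref{thm: scattering} bounds the same errors by
\begin{equation*}
(2m+1)\big(C\delta+e^{-\mu_{\kappa+1}}\big)\|f\|_\Lt+C2^m\eta\|f\|_\infty,
\end{equation*}
where $C$ is independent of $m$, $\kappa$, and $J$, and no eigenvalue needs to be simple.

The argument concerns a single matrix, the difference $E_t$ between the graph heat semigroup and the sampled heat kernel. Consistency of the graph Laplacian on smooth functions yields
\begin{equation}\label{eqn: squaring}
\|E_{2t}\|_2\leq\|E_t\|_2^2+C_t\delta.
\end{equation}
Local averaging gives $\|E_t\|_2\leq C_t\delta^\beta$ for some small $\beta>0$. Each use of \eqref{eqn: squaring} doubles this exponent until it reaches one. Since any $\beta>0$ will do, the averaging argument can be very wasteful. It only requires knowing the number of samples in a small ball up to a constant factor.

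\subsection{Notation and Organization}

We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_\infty$ for the supremum norm. Positive constants $c$ and $C$ may change from line to line. They depend only on the embedded manifold and on the constants implicit in the bandwidth choice \eqref{eqn: kernel}, with any further dependence shown by a subscript. The relation $a\asymp b$ means $cb\leq a\leq Cb$. \emph{With high probability} means with probability at least $1-CN^{-9}$. Such a statement is vacuous for bounded $N$, so we always assume that $N$ is large, and in particular that $\delta,\eta\leq1$.

Section \ref{sec: def} fixes the setting and lists the standard facts we use. Section \ref{sec: prior} explains where the ideas come from. The results appear in Section \ref{sec: convergence}, followed by a conclusion in Section \ref{sec: conclusion}. Proofs not given in the text are in the appendices.

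\section{Definitions}\label{sec: def}

\subsection{The Manifold Scattering Transform}

Let $\cX\subset\mathbb{R}^D$ be a smooth, compact, connected $d$-dimensional submanifold without boundary. Let $V$ be its volume and $\mu$ its Riemannian measure, normalized to have mass one. The operator $\cL=-\nabla\cdot\nabla$ on $\Lt=\Lt(\cX,\mu)$ has eigenvalues $0=\mu_0<\mu_1\leq\cdots$ and real orthonormal eigenfunctions $\varphi_k$, with $\varphi_0=1$. The heat semigroup $H_t=e^{-t\cL}$ has a smooth, symmetric, nonnegative kernel $h_t$ with $\int h_t(x,y)d\mu(y)=1$. Hence $H_t$ is a contraction in both $\|\cdot\|_\Lt$ and $\|\cdot\|_\infty$, and $h_t\leq C$ for $t\geq1$.

The wavelets and the low-pass filter are
\begin{equation}\label{eqn: wavelets}
W_0\coloneqq I-H_1,\qquad W_j\coloneqq H_{2^{j-1}}-H_{2^j}\quad(1\leq j\leq J),\qquad A_J\coloneqq H_{2^J}.
\end{equation}
Let $\sigma$ be a $1$-Lipschitz function on $\mathbb{R}$ or $\mathbb{C}$, acting pointwise. For a path $p=(j_1,\ldots,j_m)$ with entries in $\{0,\ldots,J\}$, put $U[p]f\coloneqq\sigma W_{j_m}\cdots\sigma W_{j_1}f$. The windowed and non-windowed scattering coefficients are
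\begin{equation*}
S_J[p]f\coloneqq A_JU[p]f,\qquad \overline{S}[p]f\coloneqq\Big|\int U[p]f\,d\mu\Big|.
\end{equation*}

\subsection{The Data-Driven Scattering Transform}

Let $x_0,\ldots,x_{N-1}$ be independent samples from $\mu$, and let $\rho f\coloneqq N^{-1/2}(f(x_i))_i$. Define
\begin{equation}\label{eqn: kernel}
K(x,y)\coloneqq\frac{V}{(4\pi\epsilon)^{d/2}}e^{-\|x-y\|_2^2/4\epsilon},\qquad \epsilon\asymp N^{-2/(d+6)},
\end{equation}
and let $L$ be the graph Laplacian
\begin{equation*}
(L\bv)_i\coloneqq\frac1{\epsilon N}\sum_jK(x_i,x_j)(\bv_i-\bv_j).
\end{equation*}
All weights are positive, so $L$ has eigenvalues $0=\lambda_0<\lambda_1\leq\cdots\leq\lambda_{N-1}$ and orthonormal eigenvectors $\bu_k$ with $\bu_0=\rho1$. For $0\leq\kappa\leq N-1$, set
\begin{equation*}
H_{N,\kappa,t}\coloneqq\sum_{k=0}^\kappa e^{-t\lambda_k}\bu_k\bu_k^T.
\end{equation*}
Replacing $H_t$ by $H_{N,\kappa,t}$ in \eqref{eqn: wavelets} gives matrices $W_{j,N}$ and $A_{J,N}$ of norm at most one. On vectors we use $\sigma_N\bv\coloneqq N^{-1/2}\sigma(N^{1/2}\bv)$, so that $\sigma_N\rho=\rho\sigma$. Put $U_N[p]\coloneqq\sigma_NW_{j_m,N}\cdots\sigma_NW_{j_1,N}$ and
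\begin{equation*}
S_{J,N}[p]\bv\coloneqq A_{J,N}U_N[p]\bv,\qquad \overline{S}_N[p]\bv\coloneqq|\langle U_N[p]\bv,\bu_0\rangle|.
\end{equation*}

\begin{remark}
This is the construction of \cite[Section 6]{chew}, with two normalizations made explicit. First, the Laplacian printed there, at bandwidth $4\epsilon$, is $\frac{\pi^{d/2}}{4V}L$. We use the normalization of \cite{chengwu}, on which \cite{chew} relies and which is needed for the limit to be $\cL$. Second, the proofs in \cite{chew} use that the activation commutes with $\rho$. This holds for positively homogeneous activations, such as the modulus and the ReLU, and for these $\sigma_N=\sigma$.
\end{remark}

\subsection{Standard Tools}

\emph{Sobolev estimates} (see \cite{taylor}). Fix $s=d+2$ and let $\|\phi\|_*\coloneqq\|(I+\cL)^s\phi\|_\Lt$. This is equivalent to the Sobolev norm of order $2s>4+d/2$, so
\begin{equation*}
\|\phi\|_{C^4}\leq C\|\phi\|_*,\qquad\|\phi\psi\|_*\leq C\|\phi\|_*\|\psi\|_*.
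\end{equation*}
Smoothness of $h_t$ gives $\sup_y\|h_t(\cdot,y)\|_*\leq C_t$ for each $t>0$. Expanding in eigenfunctions gives
\begin{equation}\label{eqn: smoothing}
\Big\|H_t\phi-\int\phi\,d\mu\Big\|_*\leq e^{-t\mu_1}\|\phi\|_*\quad(t\geq0),\qquad
\|H_tg\|_*\leq C\|g\|_\Lt\quad(t\geq\tfrac12).
\end{equation}

\emph{Weyl's inequality.} By the min-max principle, the $k$-th largest eigenvalues of two compact positive semidefinite operators differ by at most the norm of their difference.

\emph{Bernstein's inequality} (see \cite{blm}). If $Y_j$ are independent centered real variables with $|Y_j|\leq b$ and total variance at most $v$, then
\begin{equation*}
\mathbb{P}\Big(\Big|\sum_jY_j\Big|>a\Big)\leq2\exp\Big(-\frac{a^2}{2v+2ab/3}\Big).
\end{equation*}
Consequently, each fixed bounded measurable $F$ on $\cX\times\cX$ satisfies, with high probability,
\begin{equation}\label{eqn: bernstein}
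\max_i\Big|\frac1N\sum_jF(x_i,x_j)-\int F(x_i,y)d\mu(y)\Big|\leq C\eta\sup_x\|F(x,\cdot)\|_\Lt+C\eta^2\|F\|_\infty.
\end{equation}
Indeed, condition on $x_i$, apply the inequality to the terms $j\neq i$ with failure probability $N^{-10}$, and take a union bound over $i$. The term $j=i$ contributes at most $2\|F\|_\infty/N$. For complex $F$, treat the real and imaginary parts separately.

\section{Relationship to Prior Work}\label{sec: prior}

\subsection{Other Convergence Arguments}

The theorem of Cheng and Wu \cite{chengwu} used in \cite{chew} is proved in four stages. Convergence of Dirichlet forms gives upper bounds on eigenvalues. An interpolation based on the short-time expansion of the heat kernel gives lower bounds accurate enough to resolve each spectral gap. Eigenvectors are then estimated by the bootstrap of Calder and Garc\'ia Trillos \cite{calder}, and finally the eigenvalue bounds are refined. Our argument shares with these works the plan of improving a crude estimate by means of pointwise consistency. However, we never match eigenvectors, resolve gaps, identify the limit of the Dirichlet form, or expand the heat kernel at short times. Convergence results for other manifold networks, including linear dependence on depth, appear in \cite{cnp,mfcn}.

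Wahl \cite{wahl} compares the graph Laplacian with a sampled heat kernel using short-time asymptotics and operator concentration. At the bandwidth \eqref{eqn: kernel}, his general eigenspace bound is of order $\sqrt{\epsilon\log N}$, which is larger than $\delta$. The closest work in its aim is a recent paper of Cheng and Wu \cite{chengwu26}, which also avoids eigenvectors. Using the heat parametrix and short-time smoothing estimates, they approximate $H_tf$ by powers of a transition matrix, with error $\delta\|f\|_\infty$ up to logarithms. Their estimate holds in the supremum norm and extends to non-uniform sampling. It does not give \eqref{eqn: source}, where the semigroup is spectrally truncated and $\delta$ multiplies $\|f\|_\Lt$.

\subsection{Sources of the Ingredients}

Lemma \ref{lem: consistency} is the classical pointwise estimate of \cite{coifman,singer}. Versions that are uniform in the test function appear in \cite{gine,cst}. Lemma \ref{lem: approximation} is a crude form of the interpolation method of Burago, Ivanov, and Kurylev \cite{bik}, which was adapted to random samples in \cite{gghs}. We prove both lemmas in full.

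Expressing the error at time $2t$ through the square of the error at time $t$ is a device from the finite element analysis of parabolic equations with nonsmooth data; see \cite{bstw} and \cite[Chapter 3]{thomee}. The factorization of the sampled heat kernel in Appendix \ref{app: heat} is the usual kernel trick, as in \cite{wahl}, and the induction over layers follows \cite{chew}. Our contribution is to show that the squaring device works for the sampled heat kernel on a random graph, where it replaces the eigenpair analysis.

\section{Convergence from Point-Cloud Data}\label{sec: convergence}

\subsection{Convergence of the Heat Semigroup}

We need two properties of the graph. The first is that $L$ acts correctly on smooth functions.

\begin{lemma}\label{lem: consistency}
With high probability, every smooth $\phi$ satisfies
\begin{equation*}
\|L\rho\phi-\rho\cL\phi\|_2\leq C\delta\|\phi\|_*.
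\end{equation*}
\end{lemma}

The second is that a vector of bounded energy is somewhat close to a smooth function.

\begin{lemma}\label{lem: approximation}
Let $\beta=1/(8s)$. With high probability, for every $\bv\in\mathbb{R}^N$ with $\|\bv\|_2^2+\langle\bv,L\bv\rangle\leq1$ there is a smooth $\phi$ such that
\begin{equation*}
\|\bv-\rho\phi\|_2\leq C\delta^\beta\quad\text{and}\quad\|\phi\|_*\leq C\delta^{-1/4}.
\end{equation*}
\end{lemma}

These lemmas are proved in Appendices \ref{app: consistency} and \ref{app: approximation}. We use them to compare the symmetric matrices
\begin{equation*}
P_t\coloneqq e^{-tL}\quad\text{and}\quad G_t\coloneqq\frac1N\big(h_t(x_i,x_j)\big)_{i,j}.
\end{equation*}

\begin{theorem}\label{thm: heat}
Whenever the conclusions of Lemmas \ref{lem: consistency} and \ref{lem: approximation} hold, we have, for all $t\geq1$ and $0\leq k\leq N-1$,
\begin{equation*}
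\|P_t-G_t\|_2\leq C\delta\quad\text{and}\quad|e^{-t\lambda_k}-e^{-t\mu_k}|\leq C\delta.
\end{equation*}
\end{theorem}

The proof, in Appendix \ref{app: heat}, is the squaring argument described in the introduction. Because the first bound is in operator norm, it applies to signals with no smoothness.

\begin{corollary}\label{cor: heat}
Fix a continuous function $g$ and a time $t\geq1$. With high probability, for all $0\leq\kappa\leq N-1$,
\begin{equation*}
\|H_{N,\kappa,t}\rho g-\rho H_tg\|_2\leq\big(C\delta+e^{-t\mu_{\kappa+1}}\big)\|g\|_\Lt+C\eta\|g\|_\infty.
\end{equation*}
\end{corollary}

\begin{proof}
The norm of $H_{N,\kappa,t}-P_t$ is $e^{-t\lambda_{\kappa+1}}$, or zero if $\kappa=N-1$. Thus Theorem \ref{thm: heat} gives $\|H_{N,\kappa,t}-G_t\|_2\leq C\delta+e^{-t\mu_{\kappa+1}}$. Applying \eqref{eqn: bernstein} to $|g(y)|^2$ and to $h_t(x,y)g(y)$ gives
\begin{equation}\label{eqn: sampling}
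\|\rho g\|_2\leq\|g\|_\Lt+C\eta\|g\|_\infty,\qquad\|G_t\rho g-\rho H_tg\|_2\leq C\eta\|g\|_\infty.
\end{equation}
The triangle inequality finishes the proof.
\end{proof}

\subsection{Convergence of the Scattering Transform}

Applying Corollary \ref{cor: heat} at most twice in each layer gives the main result. The details are in Appendix \ref{app: scattering}.

\begin{theorem}\label{thm: scattering}
Let $f$ be continuous, let $J\geq0$, and let $p$ be a path of length $m\geq1$. With probability at least $1-CmN^{-9}$, for all $0\leq\kappa\leq N-1$, each of the errors
\begin{gather*}
\|U_N[p]\rho f-\rho U[p]f\|_2,\qquad\|S_{J,N}[p]\rho f-\rho S_J[p]f\|_2,\qquad|\overline{S}_N[p]\rho f-\overline{S}[p]f|
\end{gather*}
is at most
\begin{equation*}
(2m+1)\big(C\delta+e^{-\mu_{\kappa+1}}\big)\|f\|_\Lt+C2^m\eta\|f\|_\infty.
\end{equation*}
\end{theorem}

Since $\eta\leq\sqrt\eta$ and $e^{-\mu_{\kappa+1}}\leq e^{-\mu_{\kappa+1}/2}$, this implies \eqref{eqn: source}, and thus Theorems 12, 13, and 14 of \cite{chew}. In the same way, Corollary \ref{cor: heat} implies Corollary 1 and Theorem 11 of that paper. The one remaining convergence theorem proved there is not needed above, but it also follows quickly.

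\begin{remark}\label{rem: truncated}
Fix $\kappa$ with $\mu_\kappa<\mu_{\kappa+1}$ and a continuous $f$, and let $H_t^\kappa f\coloneqq\sum_{k\leq\kappa}e^{-t\mu_k}\langle f,\varphi_k\rangle\varphi_k$. Appendix \ref{app: truncated} shows that, with probability at least $1-C_\kappa N^{-9}$, for all $t\geq0$,
\begin{equation*}
\|H_{N,\kappa,t}\rho f-\rho H_t^\kappa f\|_2\leq C_\kappa\big(\delta\|f\|_\Lt+\eta\|f\|_\infty\big).
\end{equation*}
This gives \cite[Theorem 10]{chew} directly when $d=1$, and through $\eta\leq\delta^2$ when $d\geq2$.
\end{remark}

\section{Conclusion}\label{sec: conclusion}

We have derived the convergence of the manifold scattering transform from consistency on smooth functions and a rough approximation property. The semigroup law supplies the rate. Since no eigenvectors are matched, the result covers manifolds such as the sphere, which appears in the experiments of \cite{chew} but has repeated eigenvalues. Since the constants are uniform in $\kappa$, the truncation level may grow with $N$. For a fixed signal and path, the whole error is $\cO(\delta)$ once $\mu_{\kappa+1}\geq\log(1/\delta)$. We do not claim that this rate is optimal, and we have not treated non-uniform sampling or manifolds with boundary.

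\appendix

\section{The Proof of Lemma \ref{lem: consistency}}\label{app: consistency}

\begin{proof}
Choose orthonormal bases of the tangent spaces measurably. For $x,y\in\cX$, let $z\in T_x\cX\cong\mathbb{R}^d$ be the orthogonal projection of $y-x$. By compactness, $\cX$ near $x$ is a graph $y=x+z+\nu(z)$ over a ball of fixed radius, and the rest of $\cX$ is at distance at least $c$ from $x$. Here $\nu$ is normal to $T_x\cX$, satisfies $\nu(0)=0$ and $\nu'(0)=0$, and has derivatives bounded uniformly in $x$. On this graph,
\begin{equation*}
\|x-y\|_2^2=|z|^2+|\nu(z)|^2,\qquad V\,d\mu(y)=\det(I+\nu'^T\nu')^{1/2}dz.
\end{equation*}
The function $|\nu|^2$ is a quartic form plus $\cO(|z|^5)$, and the Jacobian is one plus a quadratic form plus $\cO(|z|^3)$. Substituting $z=\sqrt\epsilon\,w$ therefore gives
\begin{equation*}
K(x,y)d\mu(y)=(4\pi)^{-d/2}e^{-|w|^2/4}\Big[1+\epsilon q_x(w)+\cO\big(\epsilon^{3/2}(1+|w|)^8\big)\Big]dw,
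\end{equation*}
where $q_x$ is an even polynomial of degree at most four with bounded coefficients. Off the graph, $K$ is exponentially small in $1/\epsilon$.

Let $M(x,y)$ be either $\|x-y\|_2^4$ or a monomial $z^\alpha$ with $1\leq|\alpha|\leq3$. Odd Gaussian moments vanish, so
\begin{equation}\label{eqn: moments}
\frac1\epsilon\int K(x,y)M(x,y)d\mu(y)=
\begin{cases}
2+\cO(\epsilon)&\text{if }M=z_a^2\text{ for some }a,\\
\cO(\epsilon)&\text{otherwise.}
\end{cases}
\end{equation}
Since $|M|\leq C\|x-y\|_2$, the function $F=KM/\epsilon$ satisfies $\|F\|_\infty\leq C\epsilon^{-1/2-d/2}$ and $\|F(x,\cdot)\|_\Lt\leq C\epsilon^{-1/2-d/4}$. Our bandwidth gives $\eta\epsilon^{-d/4}\asymp\sqrt\epsilon\,\delta$, so the right-hand side of \eqref{eqn: bernstein} is at most $C\delta$. There are finitely many choices of $M$. Hence, with high probability, \eqref{eqn: moments} holds at every $x=x_i$ with the sample average in place of the integral and $\cO(\delta)$ in place of $\cO(\epsilon)$.

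Now let $\phi$ be any smooth function and put $\psi(z)=\phi(x+z+\nu(z))$. For all $y\in\cX$,
\begin{equation*}
\phi(y)-\phi(x)=\sum_{1\leq|\alpha|\leq3}\frac{\partial^\alpha\psi(0)}{\alpha!}z^\alpha+\cO\big(\|\phi\|_{C^4}\|x-y\|_2^4\big).
\end{equation*}
This is Taylor's theorem on the graph, and off the graph it holds because $\|x-y\|_2\geq c$. Inserting the sample moments at $x=x_i$, we obtain
\begin{equation*}
\frac1{\epsilon N}\sum_jK(x_i,x_j)\big(\phi(x_i)-\phi(x_j)\big)=-\sum_a\partial_a^2\psi(0)+\cO(\delta\|\phi\|_{C^4}).
\end{equation*}
The metric in these coordinates is $I+\cO(|z|^2)$, so $-\sum_a\partial_a^2\psi(0)=\cL\phi(x_i)$. Taking the root mean square over $i$ proves the lemma.
\end{proof}

\section{The Proof of Lemma \ref{lem: approximation}}\label{app: approximation}

\begin{proof}
Put $r=\sqrt\epsilon$ and $n=Nr^d\asymp N^{6/(d+6)}$, and let $B(x,r)$ denote a geodesic ball. With high probability,
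\begin{equation}\label{eqn: counts}
cn\leq\#\{i:x_i\in B(x,r)\}\leq\#\{i:x_i\in B(x,2r)\}\leq Cn\quad\text{for all }x\in\cX.
\end{equation}
Indeed, it suffices to count samples in the balls of radii $r/2$ and $3r$ about the $\cO(r^{-d})$ points of an $r/2$-net. Each count has mean $\asymp n$, and by Bernstein's inequality it is within a factor of two of its mean except with probability $2e^{-cn}$.

Write $\bv=N^{-1/2}(v_i)_i$ and define the Lipschitz function
\begin{equation*}
u\coloneqq\sum_jv_j\chi_j,\qquad\chi_j\coloneqq\frac{\theta_j}{\sum_k\theta_k},\qquad\theta_j(x)\coloneqq\big(2-\operatorname{dist}(x,x_j)/r\big)_+.
\end{equation*}
The $\chi_j$ sum to one, $\chi_j$ vanishes outside $B(x_j,2r)$, and \eqref{eqn: counts} gives $\chi_j+r|\nabla\chi_j|\leq C/n$ almost everywhere. At a point $x\in B(x_i,r)$, the sum $u-v_i=\sum_j(v_j-v_i)\chi_j$ has at most $Cn$ nonzero terms. Each has $\operatorname{dist}(x_i,x_j)\leq3r$, and hence $1/n\leq CK(x_i,x_j)/N$. By the Cauchy--Schwarz inequality, for almost every $x\in B(x_i,r)$,
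\begin{equation}\label{eqn: local}
|u(x)-v_i|^2+\epsilon|\nabla u(x)|^2\leq\frac CN\sum_jK(x_i,x_j)(v_i-v_j)^2.
\end{equation}

For $F\geq0$, let $\Av F\coloneqq\frac1n\sum_i\int_{B(x_i,r)}F(i,x)d\mu(x)$. If $F$ depends only on $i$, then $\Av F\asymp\frac1N\sum_iF(i)$. If it depends only on $x$, then $\Av F\asymp\int F\,d\mu$ by \eqref{eqn: counts}. Since
\begin{equation*}
\frac1{N^2}\sum_{i,j}K(x_i,x_j)(v_i-v_j)^2=2\epsilon\langle\bv,L\bv\rangle\leq2\epsilon,
\end{equation*}
averaging \eqref{eqn: local} gives $\Av|u(x)-v_i|^2\leq C\epsilon$ and $\|\nabla u\|_\Lt\leq C$. As $\|\bv\|_2\leq1$, the first of these also gives $\|u\|_\Lt\leq C$.

Let $\Lambda=\delta^{-1/(4s)}$ and $\phi=\sum_{\mu_k\leq\Lambda}\langle u,\varphi_k\rangle\varphi_k$. Then
\begin{equation*}
\|\phi\|_*\leq(1+\Lambda)^s\|u\|_\Lt\leq C\delta^{-1/4},\qquad\|u-\phi\|_\Lt\leq\Lambda^{-1/2}\|\nabla u\|_\Lt\leq C\delta^\beta.
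\end{equation*}
For $x\in B(x_i,r)$ we have
\begin{equation*}
|v_i-\phi(x_i)|\leq|v_i-u(x)|+|u(x)-\phi(x)|+Cr\|\phi\|_*.
\end{equation*}
Squaring and applying $\Av$ yields $\|\bv-\rho\phi\|_2\leq C(r+\delta^\beta+r\delta^{-1/4})$. This is at most $C\delta^\beta$, because $r\leq C\sqrt\delta$.
\end{proof}

\section{The Proof of Theorem \ref{thm: heat}}\label{app: heat}

\begin{proof}
Let $E_t\coloneqq P_t-G_t$, so that $\|E_t\|_2\leq1+\|h_t\|_\infty\leq C_t$.

\emph{Smooth data.} Differentiating $P_{t-\tau}\rho H_\tau\phi$ in $\tau$ gives
\begin{equation*}
\rho H_t\phi-P_t\rho\phi=\int_0^tP_{t-\tau}(L\rho-\rho\cL)H_\tau\phi\,d\tau.
\end{equation*}
The operator $L\rho-\rho\cL$ annihilates constants. By Lemma \ref{lem: consistency} and \eqref{eqn: smoothing}, the integrand therefore has norm at most $C\delta e^{-\tau\mu_1}\|\phi\|_*$. Hence
\begin{equation}\label{eqn: smooth data}
\|P_t\rho\phi-\rho H_t\phi\|_2\leq C\delta\|\phi\|_*\quad\text{for all }t\geq0.
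\end{equation}
As $t\to\infty$, both semigroups converge to the projection onto constants, which gives
\begin{equation}\label{eqn: quadrature}
\Big|\frac1N\sum_j\phi(x_j)-\int\phi\,d\mu\Big|\leq C\delta\|\phi\|_*.
\end{equation}
This holds for all smooth functions at once. Applying it to each $h_t(x_i,\cdot)\phi$ shows that $\|G_t\rho\phi-\rho H_t\phi\|_2\leq C_t\delta\|\phi\|_*$. Together with \eqref{eqn: smooth data}, this yields
\begin{equation}\label{eqn: E smooth}
\|E_t\rho\phi\|_2\leq C_t\delta\|\phi\|_*.
\end{equation}
The columns of $G_t$ are the sampled smooth functions $N^{-1/2}\rho h_t(\cdot,x_j)$. Apply \eqref{eqn: smooth data} and \eqref{eqn: E smooth} to each column, and bound the operator norm by the Frobenius norm. For $t>0$ and $\tau\geq0$, we get
\begin{equation}\label{eqn: columns}
\|P_\tau G_t-G_{t+\tau}\|_2\leq C_t\delta,\qquad\|E_tG_t\|_2\leq C_t\delta.
\end{equation}
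Since $E_{2t}=E_tP_t+(P_tG_t-G_{2t})^T$, it follows that
\begin{equation}\label{eqn: doubling}
\|E_{2t}\|_2\leq\|E_tP_t\|_2+C_t\delta.
\end{equation}

\emph{A crude bound.} Let $\bv$ be the image of a unit vector under $P_t$. Then $\|\bv\|_2^2+\langle\bv,L\bv\rangle\leq\sup_{\lambda\geq0}(1+\lambda)e^{-2t\lambda}\leq C_t$. After rescaling, Lemma \ref{lem: approximation} supplies a $\phi$ for which, by \eqref{eqn: E smooth},
\begin{equation*}
\|E_t\bv\|_2\leq\|E_t\|_2\|\bv-\rho\phi\|_2+\|E_t\rho\phi\|_2\leq C_t(\delta^\beta+\delta^{3/4}).
\end{equation*}
Thus $\|E_tP_t\|_2\leq C_t\delta^\beta$. By \eqref{eqn: doubling}, $\|E_t\|_2\leq C_t\delta^\beta$ for every $t>0$.

\emph{Squaring.} Since $E_tP_t=E_t^2+E_tG_t$, the bounds \eqref{eqn: columns} and \eqref{eqn: doubling} give
\begin{equation*}
\|E_{2t}\|_2\leq\|E_t\|_2^2+C_t\delta.
\end{equation*}
Fix an integer $\ell$, depending only on $d$, with $2^\ell\beta\geq1$. Starting from the crude bound at $t=2^{-\ell}$ and doubling $\ell$ times, we obtain $\|E_1\|_2\leq C\delta$. The identity $E_{1+\tau}=P_\tau E_1+(P_\tau G_1-G_{1+\tau})$ and \eqref{eqn: columns} extend this bound uniformly to all $t\geq1$.

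\emph{Eigenvalues.} For $t\geq1$, let $\Phi=\rho H_{t/2}:\Lt\to\mathbb{R}^N$, so that $\Phi\Phi^*=G_t$. For real $g$, apply \eqref{eqn: quadrature} to $(H_{t/2}g)^2$ and use \eqref{eqn: smoothing} to see that
\begin{equation*}
|\langle(\Phi^*\Phi-H_t)g,g\rangle|\leq C\delta\|H_{t/2}g\|_*^2\leq C\delta\|g\|_\Lt^2.
\end{equation*}
Thus $\Phi^*\Phi$ is within $C\delta$ of $H_t$ in norm, while $\Phi\Phi^*$ is within $C\delta$ of $P_t$. The $N$ largest eigenvalues of $\Phi^*\Phi$ are those of $\Phi\Phi^*$. Two applications of Weyl's inequality give $|e^{-t\lambda_k}-e^{-t\mu_k}|\leq C\delta$.
\end{proof}

\section{The Proof of Theorem \ref{thm: scattering}}\label{app: scattering}

\begin{proof}
Suppose first that $\sigma(0)=0$. Let $f_0=f$ and $\mathbf{f}_0=\rho f$, and for $1\leq l\leq m$ put
\begin{equation*}
f_l=\sigma W_{j_l}f_{l-1},\qquad\mathbf{f}_l=\sigma_NW_{j_l,N}\mathbf{f}_{l-1}.
\end{equation*}
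The functions $f_l$ are continuous and do not depend on the sample. They satisfy $\|f_l\|_\Lt\leq\|f\|_\Lt$ and $\|f_l\|_\infty\leq2^l\|f\|_\infty$. For $g=f_l$ and any fixed $t\geq1$, the error in Corollary \ref{cor: heat} is therefore at most
\begin{equation*}
b_l\coloneqq\big(C\delta+e^{-\mu_{\kappa+1}}\big)\|f\|_\Lt+C2^l\eta\|f\|_\infty.
\end{equation*}
Let $e_l=\|\mathbf{f}_l-\rho f_l\|_2$, so that $e_0=0$. Since $\sigma_N\rho=\rho\sigma$, and since $\sigma_N$ and $W_{j_l,N}$ are nonexpansive,
\begin{equation*}
e_l\leq e_{l-1}+\|W_{j_l,N}\rho f_{l-1}-\rho W_{j_l}f_{l-1}\|_2\leq e_{l-1}+2b_{l-1}.
\end{equation*}
One more use of Corollary \ref{cor: heat} gives
\begin{equation*}
\|A_{J,N}\mathbf{f}_m-\rho A_Jf_m\|_2\leq e_m+b_m.
\end{equation*}
Since $\bu_0=\rho1$, applying \eqref{eqn: bernstein} to $f_m(y)$ gives
\begin{equation*}
\Big|\langle\mathbf{f}_m,\bu_0\rangle-\int f_m\,d\mu\Big|\leq e_m+\Big|\frac1N\sum_if_m(x_i)-\int f_m\,d\mu\Big|\leq e_m+b_m.
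\end{equation*}
All three errors are thus at most $2\sum_{l<m}b_l+b_m$, which gives the stated bound. We have used at most $2m+2$ events of high probability, none of which depends on $\kappa$.

For general $\sigma$, replace $\sigma$ by $\sigma-\sigma(0)$. Both wavelet families annihilate constants, so this subtracts $\sigma(0)$ from $f_m$ and $\sigma(0)\rho1$ from $\mathbf{f}_m$. Both low-pass filters preserve constants. Hence $e_m$ and the left-hand sides of the last two displays are unchanged.
\end{proof}

\section{The Proof of Remark \ref{rem: truncated}}\label{app: truncated}

\begin{proof}
Here implied constants may depend on $\kappa$. Let $\Pi$ be the orthogonal projection onto the span of $\bu_0,\ldots,\bu_\kappa$, and let $R$ be the matrix with columns $\rho\varphi_0,\ldots,\rho\varphi_\kappa$. Lemma \ref{lem: consistency} gives $(L-\mu_k)\rho\varphi_k=\cO(\delta)$ for $k\leq\kappa$, and Theorem \ref{thm: heat} gives $\lambda_{\kappa+1}-\mu_\kappa\geq c_\kappa$ for large $N$. Hence $\Pi R=R+\cO(\delta)$.

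By \eqref{eqn: quadrature}, $R^TR=I+\cO(\delta)$. So $\Pi R$ has $\kappa+1$ singular values equal to $1+\cO(\delta)$, and its range is that of $\Pi$. It follows that $\Pi=RR^T+\cO(\delta)$. By \eqref{eqn: smooth data}, uniformly in $t\geq0$,
\begin{equation*}
H_{N,\kappa,t}=P_t\Pi=\sum_{k\leq\kappa}e^{-t\mu_k}\rho\varphi_k(\rho\varphi_k)^T+\cO(\delta).
\end{equation*}
Apply this to $\rho f$. The claim follows from the first bound in \eqref{eqn: sampling} and from $\langle\rho f,\rho\varphi_k\rangle=\langle f,\varphi_k\rangle+\cO(\eta\|f\|_\infty)$, which is a case of \eqref{eqn: bernstein}.
\end{proof}

\end{document}
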